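# The step size of the inertial proximal minimization algorithm need not shrink as the penalty grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal minimization algorithm of Xue and Ma is a linearized ADMM for minimizing $F(Ax)+G(y)+H(x,y)$, where $F$ and $H$ have Lipschitz gradients and no convexity is assumed. Its known convergence condition forces the step size $1/\tau$ to be at most of order $1/\beta$, where $\beta$ is the penalty. We show that this restriction is unnecessary and find the exact condition. Let $l$ be the Lipschitz constant of $\nabla F$, $\ell_1,\ell_2$ the block Lipschitz constants of $\nabla H$, $\mu$ the proximal weight, $\theta\ge0$ the inertial weight, and $L=l+2\mu$. For $\beta\ge\max\{3l,L\}$, the algorithm converges on every coercive semialgebraic problem with these constants and with $G$ bounded from below if and only if
$$\mu>\ell_2+2\theta\quad\text{and}\quad\tau>\theta+\frac{\ell_1}{2}+\frac{3\beta L}{2(\beta+2L)}\|A\|^2 .$$
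The last bound stays finite as $\beta\to\infty$. The same threshold holds for the usual update order of linearized ADMM. For convex $F$, without inertia or a proximal term on the split variable, we determine the threshold for every $\beta>0$. It is smallest at $\beta=l$.

**Mathematics Subject Classification:** 90C26; 90C30; 65K10

**Keywords:** Proximal minimization algorithm; Linearized ADMM; Nonconvex nonsmooth optimization; Sharp step size; Kurdyka–Łojasiewicz property

## 1 Introduction

This paper concerns the problem
$$\min_{(x,y)\in\mathbb R^m\times\mathbb R^q}\ \Psi(x,y):=F(Ax)+R(x)+G(y)+H(x,y).\tag{1.1}$$
Here $A:\mathbb R^m\to\mathbb R^p$ is linear, $F$ and $H$ have Lipschitz gradients, and $R$ and $G$ are proper, lower semicontinuous and bounded from below. The case $R=0$ is the problem of Xue and Ma [18]. The case $G=H=0$ is that of a smooth loss with an arbitrary regularizer.

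Splitting methods introduce $z=Ax$, a multiplier $u$, and the penalty $\frac\beta2\|Ax-z\|^2$. To avoid linear systems in $A^TA$, they linearize the penalty in $x$ and use a step size $1/\tau$. For $R=0$, Boţ, Csetnek and Nguyen [4] proposed a proximal minimization algorithm of this kind. They allow nonsmooth $F$ when $A$ is surjective, and one of their conditions is $2\tau\ge\beta\|A\|^2$. Xue and Ma [18] took $F$ smooth and $A$ arbitrary, and added inertial terms of weight $\theta$ and a proximal term of weight $\mu$ in $z$. In the notation of the abstract, they assume
$$\mu>\ell_2+2\theta,\qquad \beta>\max\Big\{\frac{10l^2+20\mu^2}{\mu},\,3l\Big\},\qquad \tau>\theta+\frac{\ell_1}{2}+\frac{21}{2}\beta\|A\|^2.\tag{1.2}$$
Their least-squares experiment is run with $\tau=1.92\cdot10^7$. This suggests a question: *must the step size shrink with the penalty at all, and how large can it be?*

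Related results also tie $\tau$ to $\beta$. Liu, Shen and Gu [10], who linearize the smooth block as well, require $\tau>\beta\|A\|^2$. The nonmonotone Chambolle–Pock theory of Evens, Latafat and Patrinos [5] works within $\tau\ge\beta\|A\|^2$. For nonsmooth problems, Atenas and Solodov [1] let the penalty grow while the primal step vanishes. For convex problems with possibly nonsmooth $F$ and no gradient term, the optimal condition is $\tau>\frac34\beta\|A\|^2$; see He, Ma and Yuan [7] and also [2, 9].

Two nonconvex results are closer to ours. Themelis and Patrinos [15] obtained tight penalty bounds for ADMM with exact subproblems, where there is no parameter $\tau$. Wang, Themelis, Ou and Wang [16] proved convergence of the forward-reflected-backward method [12] for step sizes below $1/(3l)$. That method has no penalty, but it is a formal limit of one of the iterations studied here (Remark 3.1).

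We give the proximal term in $z$ its own weight $\nu\ge0$, so that $\nu=\mu$ in [18]. Let $F$ be $\rho$-weakly convex with $0\le\rho\le l$, assume $\beta\ge3\rho$, and put
$$L=l+2\nu,\qquad c=\begin{cases}\dfrac{3\beta L}{2(\beta+2L)},&\beta\ge L,\\[2ex] \dfrac{L^2}{\beta}-\dfrac L2,&\beta<L.\end{cases}\tag{1.3}$$
We prove the following.

- The coefficient $\frac{21}2\beta$ in (1.2) can be replaced by $c$, and the condition on $\beta$ by $\beta\ge3\rho$. Every bounded sequence then converges if $\Psi$ is a Kurdyka–Łojasiewicz function. This holds for both orders of the $x$- and $z$-steps. For nonconvex $R$, the condition applies to $\tau/2$ in place of $\tau$ (Theorem 3.1).
- One step size serves all $\beta\ge3L$. From a consistent starting point it gives an $O(1/N)$ bound on the best squared stationarity residual, with a constant independent of $\beta$ (Theorem 3.2). Thus $\tau/(\beta\|A\|^2)$ may be arbitrarily small.
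- For $\beta\ge L$ the conditions are also necessary. This covers every penalty allowed by (1.2). For $\beta<L$ and $\theta=\nu=0$ the threshold is again exact, although we do not decide the case of equality (Theorem 4.1).

Our proof does not use the augmented Lagrangian. It shows that the vector which replaces $\nabla F(Ax)$ in the $x$-step satisfies a descent lemma after summation along any path.

Section 2 collects the tools. Section 3 proves convergence, Sect. 4 gives the matching examples, and Sect. 5 concludes.

## 2 Notation and preliminaries

We write $\partial$ for the limiting subdifferential [14]. For a sequence $s=\{s^k\}$, set
$$\Delta s^k=s^k-s^{k-1},\qquad (Ts)^k=2s^{k-1}-s^{k-2},$$
so that $Ts=s-\Delta\Delta s$. For sequences indexed by $\mathbb Z$, set $(s\,|\,s')=\sum_k\langle s^k,s'^k\rangle$ and $\|s\|_2^2=(s\,|\,s)$. If $\|s\|_2<\infty$, then
$$(s\,|\,\Delta s)=\tfrac12\|\Delta s\|_2^2.\tag{2.1}$$

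**Definition 2.1** A sequence $\{s^k\}_{k\in\mathbb Z}$ is *admissible* if it is constant for all sufficiently negative $k$ and $\Delta s^k\to0$ geometrically as $k\to+\infty$. Its limits are denoted by $s^{\pm\infty}$, and its *average* is
$$(Ms)^k=\sum_{j\ge0}2^{-j-1}s^{k-j}.$$

The average is admissible and has the same limits. Moreover, $M$ commutes with $\Delta$, and
$$2(Ms)^k-(Ms)^{k-1}=s^k,\qquad (MTs)^k=(TMs)^k=s^{k-1}.\tag{2.2}$$

**Lemma 2.1** *Let $\nabla F$ be $l$-Lipschitz and $F+\frac\rho2\|\cdot\|^2$ be convex, where $l>0$ and $\rho\ge0$. With $Z=z'-z$ and $\Gamma=\nabla F(z')-\nabla F(z)$,*
$$\Big|F(z')-F(z)-\tfrac12\langle\nabla F(z')+\nabla F(z),Z\rangle\Big|\le\sigma_l(\Gamma,Z):=\frac{\langle\Gamma+\rho Z,\ lZ-\Gamma\rangle}{2(l+\rho)}.$$

*Proof* The left side does not change when $F$ is replaced by $f=F+\frac\rho2\|\cdot\|^2$. This function is convex with an $(l+\rho)$-Lipschitz gradient, so [13, Theorem 2.1.5] gives
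$$f(z')-f(z)-\langle\nabla f(z),Z\rangle\ge\frac{\|\Gamma+\rho Z\|^2}{2(l+\rho)}.$$
Subtracting $\frac12\langle\Gamma+\rho Z,Z\rangle$ gives one of the two bounds. Exchanging $z$ and $z'$ gives the other. □

**Definition 2.2** A proper lower semicontinuous function $f$ is a *Kurdyka–Łojasiewicz (KŁ) function* if the following holds at every $\bar\omega\in\operatorname{dom}\partial f$. There are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
$$\varphi'(f(\omega)-f(\bar\omega))\operatorname{dist}(0,\partial f(\omega))\ge1\tag{2.3}$$
for all $\omega$ near $\bar\omega$ with $0<f(\omega)-f(\bar\omega)<\eta$.

**Lemma 2.2** [3] *Proper lower semicontinuous semialgebraic functions are KŁ functions. If a KŁ function $f$ is constant on a compact set $\Omega\subset\operatorname{dom}\partial f$, then one pair $(\eta,\varphi)$ and one neighborhood of $\Omega$ serve in (2.3) for all $\bar\omega\in\Omega$.*

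## 3 Algorithm and its convergence

**Algorithm 3.1** Fix $\beta,\tau,\mu>0$ and $\theta,\nu\ge0$, and choose $(x^{-1},y^{-1})$ and $(x^0,y^0,z^0,u^0)$. For $k\ge0$, compute
$$y^{k+1}\in\arg\min_y\Big\{G(y)+\langle\nabla_yH(x^k,y^k)+\theta\Delta y^k,y\rangle+\frac\mu2\|y-y^k\|^2\Big\},\tag{3.1a}$$
$$x^{k+1}\in\arg\min_x\Big\{R(x)+\langle\nabla_xH(x^k,y^{k+1})+A^Tb^{k+1}+\theta\Delta x^k,x\rangle+\frac\tau2\|x-x^k\|^2\Big\},\tag{3.1b}$$
$$u^{k+1}=u^k+\beta(Ax^{k+1}-z^{k+1}).\tag{3.1c}$$
With
$$\mathcal Z_k(v)=\arg\min_z\Big\{F(z)+\langle u^k,v-z\rangle+\frac\beta2\|v-z\|^2+\frac\nu2\|z-z^k\|^2\Big\},$$
the vectors $z^{k+1}$ and $b^{k+1}$ are given by one of two rules, fixed throughout the run:

- Order I ($z$ before $x$): $z^{k+1}=\mathcal Z_k(Ax^k)$ and $b^{k+1}=u^k+\beta(Ax^k-z^{k+1})$.
- Order II ($x$ before $z$): $b^{k+1}=u^k+\beta(Ax^k-z^k)$ and $z^{k+1}=\mathcal Z_k(Ax^{k+1})$.

Order I with $R=0$ and $\nu=\mu$ is the algorithm of [18]. With $R=0$ and $\theta=\nu=0$, it is the algorithm of [4] with unit dual step. Order II with $\theta=\nu=0$ and no $y$-block is the usual linearized ADMM.

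**Assumption A**

(i) $\nabla F$ is $l$-Lipschitz and $F+\frac\rho2\|\cdot\|^2$ is convex, where $l>0$ and $0\le\rho\le l$. Also $\|A\|\le a$, where $a>0$.

(ii) $R$ and $G$ are proper, lower semicontinuous and bounded from below, and $\Psi$ is bounded from below. Either $\chi=\frac12$, or $\chi=1$ and $R$ is convex.

(iii) $\nabla H$ is $\ell_h$-Lipschitz, each $\nabla_xH(\cdot,y)$ is $\ell_1$-Lipschitz, and each $\nabla_yH(x,\cdot)$ is $\ell_2$-Lipschitz.

(iv) $\beta\ge3\rho$.

One may always take $\rho=l$. For convex $F$ one may take $\rho=0$, and then (iv) is no restriction. All subproblems have solutions, and the $z$-subproblem is strongly convex. With $c$ as in (1.3), our parameter condition is
$$\mu>\ell_2+2\theta,\qquad \chi\tau>\tau_*:=\theta+\frac{\ell_1}2+a^2c.\tag{3.2}$$

Put $v^k=Ax^k$ and
$$\lambda^k=\nabla F(z^k)+\nu\Delta z^k.\tag{3.3}$$
The optimality condition of the $z$-step and (3.1c) give, for $k\ge1$,
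$$u^k=\lambda^k+\beta\Delta v^k\ \ \text{(order I)},\qquad u^k=\lambda^k\ \ \text{(order II)}.\tag{3.4}$$
Eliminating $u$, we obtain for $k\ge3$
$$z^k+\frac1\beta\Delta\lambda^k=\hat v^k,\qquad(\hat v,b)=\begin{cases}(Tv,\lambda)&\text{in order I},\\(v,T\lambda)&\text{in order II}.\end{cases}\tag{3.5}$$
The next four lemmas use only (3.3), (3.5) and Assumption A(i), (iv). They do not depend on how $v$ is produced.

**Lemma 3.1** *Let $J_k=(\|\Delta\lambda^k\|^2+\beta\nu\|\Delta z^k\|^2)^{1/2}$. There is $\alpha\in(0,1)$, depending only on $l,\rho,\beta,\nu$, such that, whenever (3.3) and (3.5) hold at $k-1$ and $k$,*
$$J_k\le\alpha\big(J_{k-1}+\beta\|\Delta\hat v^k\|\big),\qquad \Delta z^k=\Delta\hat v^k-\beta^{-1}(\Delta\lambda^k-\Delta\lambda^{k-1}).$$

*Proof* Write $Z=\Delta z$, $\Lambda=\Delta\lambda$ and $\Gamma^k=\nabla F(z^k)-\nabla F(z^{k-1})$. Differencing (3.5) gives
$$\Lambda^k+\beta Z^k=\Lambda^{k-1}+\beta\Delta\hat v^k,$$
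which is the second assertion. Take squared norms and use $\Lambda^k=\Gamma^k+\nu\Delta Z^k$ and $\langle\Gamma^k,Z^k\rangle\ge-\rho\|Z^k\|^2$. This gives
$$J_k^2+\beta(\beta-2\rho)\|Z^k\|^2+\beta\nu\|\Delta Z^k\|^2\le\|\Lambda^{k-1}+\beta\Delta\hat v^k\|^2+\beta\nu\|Z^{k-1}\|^2.$$
The right side is at most $(J_{k-1}+\beta\|\Delta\hat v^k\|)^2$. Since $\beta>2\rho$ and $\|\Lambda^k\|\le l\|Z^k\|+\nu\|\Delta Z^k\|$, the last two terms on the left together dominate a fixed positive multiple of $J_k^2$. □

The next lemma allows us to treat both orders together. Geometric averaging of inequalities between iterates is the device behind Zames–Falb multipliers [19]; see [8] for its use in optimization.

**Lemma 3.2** *Let $z$ be admissible and $g^k=\nabla F(z^k)$. Let $(\bar z,\bar g)$ be either $(z,g)$ or $(Mz,Mg)$, and put $Z=\Delta\bar z$ and $\Gamma=\Delta\bar g$. For every $\kappa\ge3$,*
$$F(z^{+\infty})-F(z^{-\infty})\le(\bar g\,|\,Z)-\tfrac12(\Gamma\,|\,Z)+\kappa\sum_k\sigma_l(\Gamma^k,Z^k).\tag{3.6}$$

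*Proof* For $(z,g)$, sum Lemma 2.1 over consecutive points and use $\sigma_l(\Gamma^k,Z^k)\ge0$.

Now let $(\bar z,\bar g)=(Mz,Mg)$. For a quadratic form $Q$ on $\mathbb R^p\times\mathbb R^p$, define
$$\operatorname{Var}_k(Q)=\sum_{j\ge0}2^{-j-1}Q(g^{k-j}-\bar g^k,\ z^{k-j}-\bar z^k).$$
By (2.2), $(g^k-\bar g^k,z^k-\bar z^k)=(\Gamma^k,Z^k)$. Separating the term $j=0$ and recentering the others at $(\bar g^{k-1},\bar z^{k-1})$ gives
$$\operatorname{Var}_k(Q)=Q(\Gamma^k,Z^k)+\tfrac12\operatorname{Var}_{k-1}(Q).$$
Since $\operatorname{Var}_k(Q)=0$ for all sufficiently negative $k$, it follows that
$$\sum_k\operatorname{Var}_k(Q)=2\sum_kQ(\Gamma^k,Z^k).\tag{3.7}$$

Let $\pi(\Gamma,Z)=\langle\Gamma,Z\rangle$, and let $f$ be the average of the sequence $\{F(z^k)\}$. Apply Lemma 2.1 to the points $z^k$ and $z^{k-1-j}$, multiply by $2^{-j-1}$, and sum over $j\ge0$. Using (2.2), we get
$$\Big|2\Delta f^k-2\langle\bar g^k,Z^k\rangle+\tfrac12\operatorname{Var}_{k-1}(\pi)\Big|\le4\sigma_l(\Gamma^k,Z^k)+\operatorname{Var}_{k-1}(\sigma_l).$$
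Summing over $k$ and using (3.7) yields
$$\Big|F(z^{+\infty})-F(z^{-\infty})-(\bar g\,|\,Z)+\tfrac12(\Gamma\,|\,Z)\Big|\le3\sum_k\sigma_l(\Gamma^k,Z^k).$$
In particular, the last sum is nonnegative, and (3.6) follows. □

**Lemma 3.3** (Cumulative descent) *If admissible sequences $v,z,\lambda,b$ satisfy (3.3) and (3.5) for all $k\in\mathbb Z$, then*
$$F(z^{+\infty})-F(z^{-\infty})\le(b\,|\,\Delta v)+c\|\Delta v\|_2^2.$$

*Proof* *Step 1: a common form for the two orders.* Let a bar denote $M$ in order I and the identity in order II. Define $g,Z,\Gamma$ as in Lemma 3.2. Then $\bar\lambda=\bar g+\nu Z$. Put
$$\Lambda=\Delta\bar\lambda,\qquad W=Z+\beta^{-1}\Delta\Lambda.$$
In order II, $(W,T\bar\lambda)=(\Delta v,b)$. In order I, (2.2) gives $(W^k,(T\bar\lambda)^k)=(\Delta v^{k-1},b^{k-1})$. In both cases,
$$\|\Delta v\|_2=\|W\|_2,\qquad(b\,|\,\Delta v)=(\bar\lambda-\Delta\Lambda\,|\,W).$$
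Summation by parts gives $(\bar\lambda\,|\,\Delta\Lambda)=-\|\Lambda\|_2^2+\frac12\|\Delta\Lambda\|_2^2$. Hence
$$(b\,|\,\Delta v)=(\bar\lambda\,|\,Z)-\frac1\beta\|\Lambda\|_2^2-\frac1{2\beta}\|\Delta\Lambda\|_2^2-(\Delta\Lambda\,|\,Z).\tag{3.8}$$

*Step 2: the proximal term changes $l$ into $L$.* We have
$$(\bar\lambda\,|\,Z)-\tfrac12(\Lambda\,|\,Z)=(\bar g\,|\,Z)-\tfrac12(\Gamma\,|\,Z)+\frac\nu4\sum_k\|Z^k+Z^{k-1}\|^2.$$
Put $l_0=(l+\rho)/2$ and $\Gamma_0=\Gamma-(l_0-\rho)Z$. Then
$$4\sigma_l(\Gamma^k,Z^k)=l_0\|Z^k\|^2-\frac{\|\Gamma_0^k\|^2}{l_0},\qquad 4\sigma_L(\Lambda^k,Z^k)=(l_0+\nu)\|Z^k\|^2-\frac{\|\Gamma_0^k-\nu Z^{k-1}\|^2}{l_0+\nu}.$$
By the Cauchy–Schwarz inequality, the last fraction is at most $\|\Gamma_0^k\|^2/l_0+\nu\|Z^{k-1}\|^2$. Thus $\sum_k\sigma_l(\Gamma^k,Z^k)\le\sum_k\sigma_L(\Lambda^k,Z^k)$.

Consequently (3.6) remains true with $(\bar g,\Gamma,l)$ replaced by $(\bar\lambda,\Lambda,L)$. By (3.8), it suffices to find $\kappa\ge3$ such that
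$$\mathcal Q:=c\|W\|_2^2-\frac1\beta\|\Lambda\|_2^2-\frac1{2\beta}\|\Delta\Lambda\|_2^2-(\Delta\Lambda\,|\,Z)+\tfrac12(\Lambda\,|\,Z)-\kappa\sum_k\sigma_L(\Lambda^k,Z^k)\ge0.$$

*Step 3: completing a square.* Put
$$r=\frac L\beta,\qquad c_0=\frac cL,\qquad\gamma=\frac\rho{L+\rho},\qquad P=\frac\Lambda L,\qquad e=Z-P.$$
Since $\rho\le L$ and $\beta\ge3\rho$,
$$\gamma\le\min\Big\{\frac12,\frac1{1+3r}\Big\}.\tag{3.9}$$
We have $W=e+P+r\Delta P$ and $\sigma_L(\Lambda^k,Z^k)=\frac L2(\langle P^k,e^k\rangle+\gamma\|e^k\|^2)$. Expanding with (2.1) gives
$$\begin{aligned}\frac{\mathcal Q}L={}&\Big(c_0-\frac{\kappa\gamma}2\Big)\|e\|_2^2+\Big(c_0-r+\frac12\Big)\|P\|_2^2+\Big(2c_0+\frac{1-\kappa}2\Big)(e\,|\,P)\\&+\Big(c_0r-\frac12\Big)\Big[(1+r)\|\Delta P\|_2^2+2(e\,|\,\Delta P)\Big].\end{aligned}$$

*Case 1: $r\le1$.* Here $c_0=\frac3{2(1+2r)}$. Take $\kappa=3$ and put
$$c_1=\tfrac12-c_0r=\frac{1-r}{2(1+2r)}\ge0.$$
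Then $c_0-r+\frac12=4(1+r)c_1$ and $2c_0-1=4c_1$. By (2.1), the sequence $U=2P-\Delta P$ satisfies $\|U\|_2^2=4\|P\|_2^2-\|\Delta P\|_2^2$. Therefore
$$\frac{\mathcal Q}L=c_1(1+r)\Big\|U+\frac e{1+r}\Big\|_2^2+\Big(\frac1{1+r}-\frac{3\gamma}2\Big)\|e\|_2^2.$$
The last coefficient is nonnegative by (3.9): use the first bound if $r\le\frac13$ and the second if $r\ge\frac13$.

*Case 2: $r>1$.* Here $c_0=r-\frac12$ and $c_0r-\frac12>0$. Take $\kappa=4r-1>3$. The coefficients of $\|P\|_2^2$ and $(e\,|\,P)$ vanish, and
$$\frac{\mathcal Q}L=\Big(c_0r-\frac12\Big)(1+r)\Big\|\Delta P+\frac e{1+r}\Big\|_2^2+\Big(\frac r{1+r}-\frac{(4r-1)\gamma}2\Big)\|e\|_2^2.$$
The last coefficient is nonnegative by (3.9), because
$$2r(1+3r)-(1+r)(4r-1)=2r^2-r+1>0.\qquad\square$$

An actual run need not start or end at rest. The resulting error is controlled by
$$d_n=\|\Delta v^n\|+\|\Delta v^{n-1}\|+\|\Delta z^n\|+\|\Delta\lambda^n\|.$$
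Note that (3.3) and (3.5) give
$$\|z^n-v^n\|+\|\lambda^n-\nabla F(v^n)\|=O(d_n).\tag{3.10}$$

**Lemma 3.4** *For every $\delta>0$ there is $K$ such that, along any run of Algorithm 3.1 and for all $N\ge n\ge3$,*
$$F(v^N)-F(v^n)\le\sum_{k=n+1}^N\Big(\langle b^k,\Delta v^k\rangle+(c+\delta)\|\Delta v^k\|^2\Big)+Kd_n^2.$$

*Proof* The implied constants in this proof depend only on $l,\rho,\beta,\nu$. Replace $F$ by
$$z\mapsto F(v^n+z)-F(v^n)-\langle\nabla F(v^n),z\rangle,$$
subtract $v^n$ from $v,z$, and subtract $\nabla F(v^n)$ from $\lambda,b$. This preserves (3.3), (3.5) and the assertion. We may therefore assume $v^n=0$, $F(0)=0$ and $\nabla F(0)=0$. By (3.10), the vectors $v^{n-1},z^{n-1},z^n,\lambda^{n-1},\lambda^n$ are then $O(d_n)$.

*Changing the future.* For $k>N$, redefine $v^k=v^N$ and determine $z^k,\lambda^k,b^k$ from (3.3) and (3.5). This is possible because $(\beta+\nu)I+\nabla F$ is continuous and strongly monotone. Put $V^2=\sum_{k>n}\|\Delta v^k\|^2$.

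By Lemma 3.1, $\Delta z^k$ and $\Delta\lambda^k$ tend to zero geometrically, so $z^k\to v^N$. The same lemma gives $\|\Delta\lambda^k\|=O(d_n+V)$ for $k\ge n$. Hence
$$\|b^k\|=O\big((k-n)(d_n+V)\big),\qquad k>n.\tag{3.11}$$

*Changing the past.* For $k\in\mathbb Z$, define
$$\tilde z^k=z^{\max\{k,n-1\}},\qquad\tilde\lambda^k=\nabla F(\tilde z^k)+\nu\Delta\tilde z^k,\qquad s^k=\tilde z^k+\beta^{-1}\Delta\tilde\lambda^k.$$
In order I put $\tilde v^k=(Ms)^{k+1}$ and $\tilde b=\tilde\lambda$. In order II put $\tilde v=s$ and $\tilde b=T\tilde\lambda$. These sequences satisfy the hypotheses of Lemma 3.3.

We have $\tilde\lambda^k=\lambda^k$ for $k\ge n$ and $s^k=\hat v^k$ for $k\ge n+1$. In order I, it follows that $\tilde b^k=b^k$ and $\tilde v^k-v^k=\frac12(\tilde v^{k-1}-v^{k-1})$ for $k\ge n$. In order II, $\tilde v^k=v^k$ for $k\ge n+1$ and $\tilde b^k=b^k$ for $k\ge n+2$. Thus, in both orders:

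- $\Delta\tilde v^k=0$ for $k\le n-2$;
- $\tilde b^k$ and $\Delta\tilde v^k$ are $O(d_n)$ for $k=n-1,n$;
- $\|\tilde b^k-b^k\|+\|\Delta\tilde v^k-\Delta v^k\|=O(2^{n-k}d_n)$ for $k>n$.

Also $F(\tilde z^{-\infty})=F(z^{n-1})=O(d_n^2)$. Lemma 3.3 and (3.11) now give
$$F(v^N)\le\sum_{k=n+1}^N\langle b^k,\Delta v^k\rangle+cV^2+O\big(d_n(d_n+V)\big).$$
By Young's inequality, the error is at most $\delta V^2+Kd_n^2$. □

Write $\omega^k=(x^k,y^k)$. A *KKT point* is a quadruple $(x,y,z,u)$ with $0\in\partial\Psi(x,y)$, $z=Ax$ and $u=\nabla F(z)$.

**Theorem 3.1** (Convergence) *Let Assumption A and (3.2) hold. Every sequence generated by Algorithm 3.1, in either order and from any starting point, has the following properties.*

*(i) The values $\Psi(\omega^k)$ converge. The sequences $\Delta\omega^k$, $\Delta z^k$, $\Delta u^k$ and $\operatorname{dist}(0,\partial\Psi(\omega^k))$, $k\ge1$, are square summable.*

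*(ii) Every cluster point of $\{(x^k,y^k,z^k,u^k)\}$ is a KKT point. If $\Psi$ is coercive, this sequence is bounded.*

*(iii) If $\Psi$ is a KŁ function and $\{\omega^k\}$ is bounded, then $\{(x^k,y^k,z^k,u^k)\}$ has finite length and converges to a KKT point.*

*Proof* (i) Compare each minimizer in (3.1a) and (3.1b) with the preceding iterate. If $\chi=1$, strong convexity of (3.1b) supplies an extra $\frac\tau2\|\Delta x^k\|^2$. Apply the descent lemma to the two blocks of $H$, and bound the inertial products by $\frac\theta2(\|\Delta\omega^k\|^2+\|\Delta\omega^{k-1}\|^2)$. We obtain
$$\begin{aligned}&\Psi(\omega^k)+\frac\theta2\|\Delta\omega^k\|^2+\Big(\chi\tau-\frac{\ell_1}2-\theta\Big)\|\Delta x^k\|^2+\Big(\frac{\mu-\ell_2}2-\theta\Big)\|\Delta y^k\|^2\\&\qquad\le\Psi(\omega^{k-1})+\frac\theta2\|\Delta\omega^{k-1}\|^2+F(v^k)-F(v^{k-1})-\langle b^k,\Delta v^k\rangle.\end{aligned}\tag{3.12}$$

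Choose $\delta>0$ with $\chi\tau>\tau_*+a^2\delta$. Following the idea of available storage [17], define
$$t_k=F(v^k)-F(v^{k-1})-\langle b^k,\Delta v^k\rangle-(c+\delta)\|\Delta v^k\|^2,\qquad S_n=\sup_{N\ge n}\sum_{k=n+1}^Nt_k.$$
Lemma 3.4 gives $0\le S_n\le Kd_n^2$ for $n\ge3$, and the definition gives $t_k+S_k\le S_{k-1}$. Set
$$E_k=\Psi(\omega^k)+\frac\theta2\|\Delta\omega^k\|^2+S_k.$$
By (3.12), there is $C>0$ such that
$$E_k+C\|\Delta\omega^k\|^2\le E_{k-1},\qquad k\ge4.\tag{3.13}$$
Since $E_k\ge\inf\Psi$, the sequence $E_k$ decreases to a finite limit $E_*$, and $\sum_k\|\Delta\omega^k\|^2<\infty$.

With $\alpha$ from Lemma 3.1, define $h_0=1$ and $h_k=\alpha h_{k-1}+\|\Delta\omega^k\|$. Then $\sum_kh_k^2<\infty$ and $h_{k-1}\le h_k/\alpha$. Iterating Lemma 3.1 gives $J_k=O(h_k)$, and hence $d_k=O(h_k)$. By (3.4), (3.5) and (3.10), the vectors
$$z^k-v^k,\qquad b^k-\nabla F(v^k),\qquad u^k-\nabla F(v^k),\qquad\Delta z^k,\qquad\Delta u^k\tag{3.14}$$
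are all $O(h_k)$.

By the optimality conditions of (3.1a) and (3.1b), $\partial\Psi(\omega^k)$ contains the vector $\xi^k$ with components
$$\begin{aligned}\xi_x^k&=A^T(\nabla F(v^k)-b^k)+\nabla_xH(x^k,y^k)-\nabla_xH(x^{k-1},y^k)-\tau\Delta x^k-\theta\Delta x^{k-1},\\ \xi_y^k&=\nabla_yH(x^k,y^k)-\nabla_yH(x^{k-1},y^{k-1})-\mu\Delta y^k-\theta\Delta y^{k-1}.\end{aligned}\tag{3.15}$$
Consequently
$$\|\xi^k\|=O(h_k),\qquad0\le E_k-\Psi(\omega^k)=O(h_k^2).\tag{3.16}$$
This proves (i).

(ii) Let $\omega^{k_j}\to\omega^*=(x^*,y^*)$. Comparing $y^{k_j}$ with $y^*$ in (3.1a) gives $\limsup_jG(y^{k_j})\le G(y^*)$. The same argument applies to $R$. By lower semicontinuity, $\Psi(\omega^{k_j})\to\Psi(\omega^*)$, so $\Psi(\omega^*)=E_*$. Since $\xi^{k_j}\to0$, closedness of the limiting subdifferential gives $0\in\partial\Psi(\omega^*)$. The other two KKT relations follow from (3.14).

If $\Psi$ is coercive, then $\{\omega^k\}$ is bounded by (i), and so are $\{z^k\}$ and $\{u^k\}$ by (3.14).

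(iii) By (3.14), it suffices to prove $\sum_kh_k<\infty$. Put $\varepsilon_k=E_k-E_*$. If some $\varepsilon_k$ vanishes, then $\omega^k$ is eventually constant by (3.13), and we are done.

Otherwise, apply Lemma 2.2 to the cluster set of $\{\omega^k\}$, and put $\psi(t)=\varphi(t/2)+\sqrt t$. For large $k$ there are two cases.

- If $\Psi(\omega^k)-E_*\ge\varepsilon_k/2$, then (2.3) and concavity give $\varphi'(\varepsilon_k/2)\|\xi^k\|\ge1$.
- If $\Psi(\omega^k)-E_*<\varepsilon_k/2$, then (3.16) gives $\varepsilon_k=O(h_k^2)$.

In both cases $K_1h_k\psi'(\varepsilon_k)\ge1$ for a constant $K_1$. By (3.13) and the concavity of $\psi$,
$$C\|\Delta\omega^{k+1}\|^2\le K_1h_k\big(\psi(\varepsilon_k)-\psi(\varepsilon_{k+1})\big).$$
Taking square roots and using Young's inequality, we find a constant $K_2$ such that
$$h_{k+1}\le\frac{1+\alpha}2h_k+K_2\big(\psi(\varepsilon_k)-\psi(\varepsilon_{k+1})\big).$$
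Summation gives $\sum_kh_k<\infty$. □

For $\beta\ge L$ we have $c<\frac32L$, so a single $\tau$ works for all large penalties. The complexity bound can also be made uniform.

**Theorem 3.2** (A bound independent of the penalty) *Let Assumption A hold, let $\beta\ge3L$, and suppose that*
$$C:=\min\Big\{\chi\tau-\theta-\frac{\ell_1}2-\frac32La^2,\ \frac{\mu-\ell_2}2-\theta\Big\}>0.$$
*Start from $\omega^{-1}=\omega^0\in\operatorname{dom}\Psi$, $z^0=Ax^0$ and $u^0=\nabla F(z^0)$. Then, in either order and for all $N\ge1$,*
$$\min_{1\le k\le N}\operatorname{dist}(0,\partial\Psi(\omega^k))^2\le\frac{(23La^2+2\ell_h+\tau+\mu+2\theta)^2}{CN}\big(\Psi(\omega^0)-\inf\Psi\big).$$

*Proof* Extend all sequences as constants for $k\le0$, and freeze $v$ after time $N$ as in Lemma 3.4. The resulting sequences $v,z,\lambda,b$ are admissible and satisfy (3.3) and (3.5) on $\mathbb Z$, with $z^{-\infty}=v^0$ and $z^{+\infty}=v^N$. Summing (3.12) and applying Lemma 3.3 gives
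$$C\sum_{k=1}^N\|\Delta\omega^k\|^2\le\Psi(\omega^0)-\inf\Psi.$$

By (3.3), $\|\Delta\lambda\|_2\le L\|\Delta z\|_2$. By (3.5), $\|\Delta z\|_2\le3\|\Delta v\|_2+\frac2\beta\|\Delta\lambda\|_2$. Hence $\|\Delta z\|_2\le9\|\Delta v\|_2$, and (3.5) then gives $\|z-v\|_2\le5\|\Delta v\|_2$. Therefore
$$\|b-\nabla F(v)\|_2\le2\|\Delta\lambda\|_2+l\|z-v\|_2+\nu\|\Delta z\|_2\le23L\|\Delta v\|_2.$$
From (3.15) we obtain
$$\sum_{k=1}^N\|\xi^k\|^2\le(23La^2+2\ell_h+\tau+\mu+2\theta)^2\sum_{k=1}^N\|\Delta\omega^k\|^2,$$
and the assertion follows. □

**Remark 3.1** Relation (3.5) explains why a large penalty is harmless. Take $\nu=0$ and formally let $\beta\to\infty$. Order I gives $b^{k+1}=\nabla F(A(2x^k-x^{k-1}))$, as in the reflected gradient method [11]. Order II gives $b^{k+1}=2\nabla F(Ax^k)-\nabla F(Ax^{k-1})$, as in the forward-reflected-backward method [12]. For $A=I$, $H=0$, $\theta=0$ and $\chi=\frac12$, the step condition in (3.2) tends to the bound $1/\tau<1/(3l)$ of [16].

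## 4 Examples and sharpness

**Theorem 4.1** (Sharpness) *Fix $l,a>0$, $\ell_1,\ell_2\ge0$, $\chi\in\{\frac12,1\}$, the parameters of Algorithm 3.1, and either order. Suppose that one of the following holds:*

*(i) $\mu\le\ell_2+2\theta$;*

*(ii) $\beta\ge L$ and $\chi\tau\le\tau_*$;*

*(iii) $\theta=\nu=0$, $\beta<l$ and $\chi\tau<\tau_*$.*

*Then there are a problem satisfying Assumption A with $\rho=0$, and a run of the algorithm on it, such that $\Delta\omega^k\not\to0$. The function $\Psi$ is coercive and semialgebraic, and $R=0$ if $\chi=1$. In cases (i) and (ii), $F$, $G$ and $H$ are nonnegative.*

*Proof* We work in $\mathbb R$ or in $\mathbb C\cong\mathbb R^2$. Take $F(z)=\frac l2|z|^2$ and $Ax=a_0x$ with $0<a_0\le a$.

We first compute the response of the $z$- and $u$-steps to $x^k=\zeta^k$, $k\in\mathbb Z$. Put $w=1-\zeta^{-1}$. On multiples of this sequence, $\Delta$ acts as multiplication by $w$, and $T$ as multiplication by $1-w^2$. If $\beta+w(l+\nu w)\ne0$, then (3.3) and (3.5) have the solution
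$$z^k=\frac{\beta\hat v^k}{\beta+w(l+\nu w)},\qquad\lambda^k=(l+\nu w)z^k.$$
In both orders,
$$b^k=a_0B(w)\zeta^k,\qquad B(w)=\frac{\beta(1-w^2)(l+\nu w)}{\beta+w(l+\nu w)}.$$
If $u^k$ is defined by (3.4), then the $z$-step, the rule for $b^{k+1}$ and (3.1c) all hold. It remains to check (3.1a) and (3.1b) in each example.

*Case (i).* Take $a_0=a$, $R=0$ and $H=\frac{\ell_2}2y^2$, and let $G$ be the indicator of $\{-1,1\}$. Put $x^k=z^k=u^k=0$ and $y^k=(-1)^k$. On $\{-1,1\}$, the objective in (3.1a) equals $(\ell_2+2\theta-\mu)y^ky$ up to a constant. Thus $-y^k$ is a minimizer.

*Case (ii).* Take $a_0=a$, $H=\frac{\ell_1}2x^2$, $G=\frac12y^2$ and $y^k=0$. Note that $B(2)=-2c$.

For $\chi=1$, take $R=0$. Then $x^k=\zeta^k$ satisfies (3.1b) exactly when
$$\tau w+\theta w(1-w)+\ell_1(1-w)+a^2B(w)=0.$$
The left side is continuous on $[1,2]$. It equals $\tau>0$ at $w=1$ and $2(\tau-\tau_*)\le0$ at $w=2$. Hence it has a root $w\in(1,2]$, for which $\zeta=1/(1-w)\le-1$.

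For $\chi=\frac12$, let $R$ be the indicator of $\{-1,1\}$, and take $\zeta=-1$. On $\{-1,1\}$, the objective in (3.1b) equals $(2\tau_*-\tau)x^kx$ up to a constant. Thus $-x^k$ is a minimizer.

*Case (iii).* We construct a cycle on a regular polygon, an idea used for the heavy-ball method in [6]. If $\chi=1$, put $\chi'=1$. Otherwise choose $\chi'\in(\frac12,1)$ with $\chi'\tau<\tau_*$. Let $r=l/\beta>1$ and
$$t=\frac{\chi'\tau+a_0^2l(1-r)}{\ell_1+a_0^2l}.$$
For $a_0=a$, the inequality $\chi'\tau<\tau_*$ says precisely that $t<\frac12$. If this value of $t$ is negative, decrease $a_0$ until $t=0$. We may thus assume $0\le t<\frac12$.

Let $\epsilon=2\pi/N$ and $\zeta=e^{i\epsilon}$. Then $w=i\epsilon+O(\epsilon^2)$ and $\zeta B(w)=l(1+w)/(1+rw)$. Therefore
$$s:=\ell_1+\tau(e^{i\chi'\epsilon}-1)+a_0^2\zeta B(w)=(\ell_1+a_0^2l)(1+it\epsilon)+O(\epsilon^2).$$
Fix an integer $N$ so large that $s\ne0$ and $|\arg s|<\epsilon/2$. For $\eta>0$, let
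$$H(x,y)=\frac{\ell_1}2|x|^2-\eta\langle x,y\rangle,$$
let $G$ be the indicator of $\{s\zeta^j/\eta:0\le j<N\}$, and put $y^k=s\zeta^{k-1}/\eta$.

Step (3.1a) selects a vertex whose direction is closest to that of
$$x^k+\frac\mu\eta y^k=\Big(1+\frac{\mu s}{\eta^2\zeta}\Big)\zeta^k.$$
Since $|\arg s|<\epsilon/2$, for large $\eta$ the unique such vertex is $s\zeta^k/\eta=y^{k+1}$. The gradient step in (3.1b) then produces
$$x^k-\tau^{-1}\big(\ell_1x^k-\eta y^{k+1}+a_0b^{k+1}\big)=e^{i\chi'\epsilon}\zeta^k.$$
For $\chi=1$ and $R=0$, this is $x^{k+1}$. For $\chi=\frac12$, let $R$ be the indicator of the $N$th roots of unity. The unique nearest root is again $\zeta^{k+1}$.

The block Lipschitz constants of $\nabla H$ are $\ell_1$ and $0$. Since $\operatorname{dom}G$ is finite and $a_0^2l>0$, the function $\Psi$ is coercive and bounded from below. □

Theorems 3.1 and 4.1, together with Lemma 2.2, answer the question of Sect. 1.

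**Corollary 4.1** *Fix $l,\rho,a,\ell_1,\ell_2,\chi$ and either order, and let $\beta\ge\max\{3\rho,L\}$. Then (3.2) holds if and only if every run of Algorithm 3.1 converges on every problem that satisfies Assumption A with these constants and has a coercive semialgebraic objective.*

The choices $R=0$, $\chi=1$, $\rho=l$ and $\nu=\mu$ give the statement in the abstract.

**Remark 4.1** The penalties allowed by (1.2) satisfy $\beta>3l$, and also $\beta>8L$ because $10l^2-8l\mu+4\mu^2>0$. Corollary 4.1 therefore applies to all of them. The coefficient of $\|A\|^2$ in (1.2) exceeds the exact one by the factor
$$\frac{21\beta/2}{c}=\frac{7(\beta+2L)}L>70,$$
which is unbounded in $\beta$. In the experiment of [18], $l=1$, $\mu=4$ and $\beta=182.5$, and the coefficient falls from $1916.25$ to less than $12.29$. Throughout this range, a positive inertial weight $\theta$ raises both exact thresholds in (3.2).

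**Remark 4.2** Let $F$ be convex and $\theta=\nu=0$. Theorems 3.1 and 4.1 identify the threshold $\tau_*$ for every $\beta>0$. It decreases on $(0,l]$ and increases on $[l,\infty)$. The penalty allowing the largest steps is therefore $\beta=l$. There the condition is $\chi\tau>\frac12(\ell_1+la^2)$, the usual one for a proximal gradient step on $F\circ A+H(\cdot,y)+R$.

## 5 Conclusions

When $F$ has a Lipschitz gradient, the step size of the proximal minimization algorithm need not vanish as the penalty grows, even without convexity. For $\beta\ge\max\{3\rho,L\}$, condition (3.2) is necessary and sufficient for convergence on all coercive semialgebraic problems satisfying Assumption A, in either update order. For $3\rho\le\beta<L$ it remains sufficient, and its threshold is exact when $\theta=\nu=0$. In that second range we have not determined the exact threshold for positive $\theta$ or $\nu$, or the behavior at equality. Penalties below $3\rho$ are not covered.

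## References

1. Atenas, F., Solodov, M.: Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity (2026). arXiv:2611.35197
2. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$ (2023). arXiv:2309.03998
3. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
4. Boţ, R.I., Csetnek, E.R., Nguyen, D.K.: A proximal minimization algorithm for structured nonconvex and nonsmooth problems. SIAM J. Optim. **29**, 1300–1328 (2019)
5. Evens, B., Latafat, P., Patrinos, P.: Convergence of the Chambolle–Pock algorithm in the absence of monotonicity (2023). arXiv:2312.06540
6. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method (2023). arXiv:2307.11291
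7. He, B., Ma, F., Yuan, X.: Optimally linearizing the alternating direction method of multipliers for convex programming. Comput. Optim. Appl. **75**, 361–388 (2020)
8. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
9. Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms (2022). arXiv:2201.00139
10. Liu, Q., Shen, X., Gu, Y.: Linearized ADMM for nonconvex nonsmooth optimization with convergence analysis. IEEE Access **7**, 76131–76144 (2019)
11. Malitsky, Y.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)
12. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
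14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
15. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**, 149–181 (2020)
16. Wang, Z., Themelis, A., Ou, H., Wang, X.: A mirror inertial forward-reflected-backward splitting: global convergence and linesearch extension beyond convexity and Lipschitz smoothness (2022). arXiv:2212.01504
17. Willems, J.C.: Dissipative dynamical systems, part I: general theory. Arch. Ration. Mech. Anal. **45**, 321–351 (1972)
18. Xue, Z., Ma, Q.: A modified inertial proximal minimization algorithm for structured nonconvex and nonsmooth problem. J. Inequal. Appl. **2024**, 124 (2024)
19. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
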